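\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\widetilde O}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Adaptive Nesterov's smoothing method with $\tO(\epsilon^{-1/2})$ iterations
for optimal transport and bipartite matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies convex composite problems in which a smooth nondecreasing function with bounded partial derivatives is added to an average of terms $\max\{0,\max_j(c_j-x_j)\}$ with $c_j\in[0,1]$. The class contains the duals of optimal transport and bipartite matching. We propose a smoothing method with Laplacian preconditioning that, for fixed bounds on the smooth term, reaches accuracy $\epsilon$ in $\tO(\epsilon^{-1/2})$ iterations. The dimension enters this bound only through logarithms. As a consequence, $n$-point optimal transport with costs in $[0,1]$ is solved to additive error $\epsilon$ by a randomized algorithm with $\tO(n^2\epsilon^{-1/2})$ arithmetic operations and parallel depth $\tO(\epsilon^{-1/2})$, in place of $\tO(n^2/\epsilon)$ and $\tO(1/\epsilon)$. In the streaming model with $\tO(n)$ bits of memory and unrestricted computation time, the method is deterministic. It finds a $(1-\epsilon)$-approximate maximum cardinality bipartite matching in $\tO(\epsilon^{-1/2})$ passes, and an exact maximum weight bipartite matching, for polynomially bounded integer weights, in $\tO(\sqrt n)$ passes.

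\medskip
\noindent\textbf{Keywords}\ Nesterov's smoothing method $\cdot$ Optimal transport $\cdot$ Bipartite matching $\cdot$ Parallel and streaming algorithms $\cdot$ Complexity
\end{abstract}

\section{Introduction}

We study the nonsmooth convex stochastic composite problem
\begin{equation}\label{stoch}
\psi^*:=\min_{x\in[0,2]^d}\{\psi(x):=f(x)+h(x)\},\qquad
h(x)=\mathbb{E}\Big[\max_{u\in U}\ip{c(\xi)-x}{u}\Big],
\end{equation}
where $U=\{u\ge0:\sum_ju_j\le1\}$ and $c(\xi)$ is a random vector in $[0,1]^d$. If $f(x)=\ip bx$ for a probability vector $b$, then \eqref{stoch} is the dual of transporting the law of $\xi$ to $d$ sites with masses $b_j$ at cost $1-c_j(\xi)$; see \cite{Genevay}.

After drawing a batch of samples and giving each maximum a variable of its own, we obtain a special case of
\begin{equation}\label{prob}
f^*:=\min\{f(x):\ x\in\R^V,\ x\ge0,\ x_i+x_j\ge c_{ij}\ \text{for all }\{i,j\}\in E\}.
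\end{equation}
Here $(V,E)$ is a simple bipartite graph with $n$ vertices and $m$ edges, and $c_{ij}\in[0,1]$. For linear $f$, the dual of \eqref{prob} includes discrete optimal transport and maximum weight bipartite matching. We use the following assumption on the smooth term in both problems.

\begin{assumption}\label{ass}
The function $f$ is convex and differentiable on the whole space. There are a known probability vector $b$ and a known constant $L_f\ge0$ such that, for all $x$ and $x'$,
\begin{eqnarray*}
&a)& 0\le\nabla f(x)\le b\quad\text{componentwise},\\
&b)& f(x')\le f(x)+\ip{\nabla f(x)}{x'-x}+\frac{L_f}{2}\sum_ib_i(x_i'-x_i)^2.
\end{eqnarray*}
\end{assumption}

The notation $\tO$ hides powers of $\log(2+m+n+L_f+1/\epsilon)$.

Nesterov \cite{Nesterov} showed that a function with max structure can be minimized in $O(1/\epsilon)$ iterations by smoothing it with a parameter $\mu$ of order $\epsilon$. Wang, Zhang, Wang and Shao \cite{Wang} developed a mini-batch version with $O(1/\epsilon^2)$ iterations, intended for max terms whose proximal mapping is hard to compute. Their work is the starting point of this paper. Both methods use one smoothing parameter for all terms, and on a box their constants grow polynomially with the dimension.

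For optimal transport, entropic smoothing leads to Sinkhorn's method \cite{Cuturi,Altschuler}, which needs $\tO(n^2/\epsilon^2)$ operations \cite{Dvurechensky}. The bound $\tO(n^2/\epsilon)$ was reached in \cite{Blanchet}. Jambulapati, Sidford and Tian \cite{JST} obtained it with parallel depth $\tO(1/\epsilon)$, using the area convexity of Sherman \cite{Sherman}. Interior point methods solve the problem to high accuracy in almost linear time \cite{CKL}, and in parallel with depth $\tO(\sqrt n)$ \cite{BGJV}. Algebraic methods for matching have polylogarithmic depth but rely on dense matrix inversion \cite{MVV}. To our knowledge, $1/\epsilon$ has remained the best dependence among methods whose work is nearly linear in the input and whose depth is polylogarithmic in $n$.

The same dependence appears when the edges arrive in a stream and the memory is $\tO(n)$. The best bound we know for a $(1-\epsilon)$-approximate bipartite matching is $\tO(1/\epsilon)$ passes \cite{AhnGuha,AJJST,Assadi}. For exact matching, the known bounds are $n^{3/4+o(1)}$ passes without weights \cite{AJJST} and $\tO(\sqrt m)$ passes with weights \cite{LSZ}.

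Rates better than $1/\epsilon$ are known in other geometries. The exponent $2/3$ is attained when the variable lies in a Euclidean ball or a simplex \cite{Carmon,KOS}, but these results give no dimension-free bound on a box. For general packing and covering programs, deterministic methods restricted to matrix-vector products cannot improve on $1/\epsilon$ \cite{DK}.

In this paper we propose an adaptive Nesterov's smoothing (ANS) method and prove the following.
\begin{itemize}
\item Under Assumption \ref{ass}, it solves \eqref{prob} to duality gap $\epsilon$ in $\tO(\sqrt{(1+L_f)/\epsilon})$ iterations (Theorem \ref{main}). An iteration uses one gradient of $f$, one application of a Laplacian preconditioner, and $\tO(1)$ sweeps over the edges. For \eqref{stoch}, the same count gives error $\epsilon$ with high probability from one batch of $\tO(d/\epsilon^2)$ samples (Corollary \ref{batch}).
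\item Optimal transport with costs in $[0,1]$ is solved to additive error $\epsilon$ by a randomized algorithm with $\tO(n^2/\sqrt\epsilon)$ exact arithmetic operations and depth $\tO(1/\sqrt\epsilon)$ (Theorem \ref{parallel}).
\item In an insertion-only stream, with $\tO(n)$ bits and no bound on computation time, $\tO(1/\sqrt\epsilon)$ passes give a $(1-\epsilon)$-approximate maximum cardinality bipartite matching. For polynomially bounded integer weights, $\tO(\sqrt n)$ passes give an exact maximum weight bipartite matching (Theorem \ref{stream}).
\end{itemize}

The method smooths each constraint according to its current slack, and it takes its prox-function from the current multipliers. If all products of a slack and its multiplier are large enough, the condition number is of order $1/\epsilon$, whereas ordinary smoothing gives $1/\epsilon^2$. In a dense graph these products are too small, because their sum is bounded by the duality gap. We overcome this in two steps. First, we construct a smoothing whose curvature is charged to the vertices and not to the edges. Second, we use expander decompositions to show that many small multipliers together control this curvature.

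Several ingredients are borrowed. Powers of logarithmic order are a standard way to smooth a maximum \cite{JN}, and our inner iteration resembles multiplicative methods for positive linear programs \cite{AK}. Reweighted barriers and corrections by electrical flows come from interior point methods \cite{Madry,LS}. Removing expanders until no edge is left is the scheme of Spielman and Teng \cite{ST}. The treatment of inexact gradients follows \cite{DGN}.

Section 2 fixes the notation and collects two tools from spectral graph theory. Section 3 develops the ANS method and proves its iteration bound. Section 4 contains the applications.

\section{Preliminaries}

Replacing $f$ by $f/2$ and $b_i$ by $(b_i+1/n)/2$ preserves Assumption \ref{ass}. It only rescales the accuracy and the multipliers by a factor of two. In Sections 2 and 3 we therefore assume $b_i\ge1/(2n)$. Fix $\epsilon\in(0,1)$ and put
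\[
M=\lceil\max\{4,\,2(m+n),\,1/\epsilon,\,L_f\}\rceil,\qquad p=\lceil2\log_2M\rceil\ge4 .
\]
We regard the constraint $x_i\ge0$ as a \emph{loop} $e=\{i\}$ with $c_e=0$. Let $\cE$ consist of the edges and the loops. Then
\begin{equation}\label{small}
|\cE|\,2^{-p}\le1/M\le b_i\qquad(i\in V).
\end{equation}
Define $(Ax)_e=\sum_{i\in e}x_i$ and the slack vector $s(x)=Ax-c$. Products, powers and minima of vectors are taken componentwise.

Let $X=[0,2]^V$. The Lagrangian, the dual function and the duality gap are
\[
K(x,u)=f(x)-\ip u{s(x)},\qquad\phi(u)=\min_{x\in X}K(x,u),\qquad\gap(x,u)=f(x)-\phi(u).
\]
The function $\phi$ is concave on $\R^{\cE}$. If $x$ is feasible, then $\min\{x,2\}$ is feasible and has no larger value. Hence $\phi(u)\le f^*$ for all $u\ge0$. Since $s(x)\le4$ on $X$, we also have
\begin{equation}\label{basic}
\ip u{s(x)}\le\gap(x,u)\quad(x\in X),\qquad\phi(u+v)\ge\phi(u)-4\|v\|_1\quad(v\ge0).
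\end{equation}

We write $\|z\|_b^2=\sum_ib_iz_i^2$ and $\|z\|_*^2=\sum_iz_i^2/b_i$. For a matrix $H\succeq0$, let $\|z\|_H^2=z^THz$. For $u\ge0$ put
\[
H_u=A^T\operatorname{diag}(u)A .
\]
Let $\tilde z$ be obtained from $z$ by changing the signs on one side of the bipartition. Then $|(Az)_{ij}|=|\tilde z_i-\tilde z_j|$. Up to this change of signs, $H_u$ is a graph Laplacian plus a nonnegative diagonal matrix.

\begin{lemma}[known]\label{precond}
Suppose that $H_u\succ0$ has condition number $M^{O(1)}$.

(a) \cite{PS,SZ} A randomized algorithm constructs, with high probability, a symmetric linear operator $P^{-1}$ with $H_u/3\preceq P\preceq3H_u$. Its construction and each application take $\tO(m+n)$ work and $\tO(1)$ depth.

(b) \cite{BSS,McGregor} From one pass over a weighted graph, repeated merging and sparsifying gives deterministically a weighted graph whose Laplacian is within a factor $2$ of the original one. Only $\tO(n)$ edges are stored at any time. In particular, this gives a matrix $P$ with $\tO(n)$ nonzero entries and $H_u/3\preceq P\preceq 3H_u$.
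\end{lemma}

Let $S\subseteq E$, and let $V$ be partitioned into clusters. Write $\deg_i$ for the number of edges of $S$ that join $i$ to its own cluster. We speak of a \emph{$\kappa$-partition} for $S$ if at most $|S|/2$ edges of $S$ join different clusters and
\begin{equation}\label{poincare}
\sum_{\text{clusters }C}\ \min_{t\in\R}\sum_{i\in C}\deg_i\,(z_i-t)^2\le\kappa\sum_{\{i,j\}\in S}(z_i-z_j)^2\qquad(z\in\R^V).
\end{equation}

\begin{lemma}\label{partition}
There is $\kappa=\tO(1)$, $\kappa\ge1$, such that the following hold for every $S\subseteq E$.

(a) A $\kappa$-partition can be found with high probability in $\tO(m+n)$ work and $\tO(1)$ depth.

(b) A $\kappa$-partition can be determined, by searching over cuts, from any weighted graph whose Laplacian is within a factor $2$ of that of $S$.
\end{lemma}

\begin{proof}
We use Cheeger's inequality \cite{Chung} in the following form. Let a graph on $C$ have edge weights $v_{ij}$, and give each vertex a volume $d_i$ that is at least its weighted degree. If every cut has weight at least $\gamma$ times the smaller of the volumes of its sides, then
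\[
\min_t\sum_{i\in C}d_i(z_i-t)^2\le2\gamma^{-2}\sum_{\{i,j\}\subseteq C}v_{ij}(z_i-z_j)^2 .
\]

(a) The algorithm of \cite{CMPS} partitions a graph into clusters of conductance at least $\gamma$ and cuts a fraction $\tO(\gamma)$ of its edges. It succeeds with high probability and uses $\tO((m+n)/\gamma^2)$ work and $\tO(1/\gamma^4)$ depth. Take $1/\gamma$ to be a sufficiently large power of $\log M$.

(b) Let $d_i$ be the degrees in the whole weighted graph. Isolated vertices form clusters of their own. The other vertices have $d_i\ge1/2$, and the total volume is at most $4|S|$. Split clusters as long as some cut violates the hypothesis of Cheeger's inequality, and charge each cut to its smaller side. A vertex is on the smaller side at most $\log_2(8M)$ times. So the total weight cut is at most $4\gamma|S|\log_2(8M)$.

The weight between clusters is half the sum of the Laplacian form over their indicator vectors. Hence at most $8\gamma|S|\log_2(8M)$ edges of $S$ are cut. Take $\gamma=1/(16\log_2(8M))$. Since $\deg_i\le2d_i$, inequality \eqref{poincare} holds with $\kappa=8\gamma^{-2}$.
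\end{proof}

\section{Adaptive Nesterov's Smoothing Method}

In this section we construct the ANS method. It works in stages, and each stage halves a bound $\nu$ on the duality gap. We use the constants
\[
\beta=\frac1{32},\quad\alpha=\frac\beta2,\quad\bar R=1+\lfloor\log_{4/3}M\rfloor,\quad J=8+\lceil\log_2M\rceil,\quad\Lambda=512\,\bar R^2J\kappa .
\]
The following property is passed from one stage to the next.

\begin{definition}
A pair $(x,u)$ with $x\in X$ and $u\ge0$ is \emph{$\nu$-central} if

(C1) $\gap(x,u)\le\nu$, and $s_e(x)\ge\beta\nu$ for all $e\in\cE$;

(C2) for every $z\in\R^V$ there is $\sigma\in\R^V_+$ such that
\[
|(Az)_e|\le\sqrt{s_e(x)}\,(A\sigma)_e\quad(e\in\cE),\qquad\|\sigma\|_b^2\le\frac\Lambda\nu\,\|z\|_{H_u}^2 .
\]
\end{definition}

Fix a power of two $\nu\in(\epsilon,2]$ and a $\nu$-central pair $(x^\circ,u^\circ)$. Write $s^\circ=s(x^\circ)$ and $H=H_{u^\circ}$. From \eqref{basic}, (C1), and (C2) applied to the loops, we get
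\begin{equation}\label{conseq}
\ip{u^\circ}{s^\circ}\le\nu,\qquad\|u^\circ\|_1\le32,\qquad\|z\|_b^2\le\frac{2\Lambda}\nu\|z\|_H^2 .
\end{equation}
In particular, the eigenvalues of $H$ lie between $M^{-O(1)}$ and $64$.

We now define the smoothing. The smoothing parameter $\mu_e$ of a constraint $e$ is the power of two with
\begin{equation}\label{mu}
\beta s^\circ_e/64<\mu_e^2\le\beta s^\circ_e/16 .
\end{equation}
Let $w\in\R_+^{\cE}$ be a weight vector with $\|w\|_1=\beta\nu$, to be chosen later. For $x\in\R^V$ and an auxiliary vector $\tau\in\R^V$, put $a_e=-s_e(x)/\mu_e$ and $T_e=(A\tau)_e$. On the open convex set where $\tau>0$ and $a_e<4T_e$ for all $e$, define
\[
G(x,\tau)=f(x)+\frac12\|\tau\|_b^2+\sum_{e\in\cE}\omega_e(a_e,T_e),\qquad
\omega_e(a,T)=\frac{(a_+)^{p+2}}{p\,T^p}-w_e\ln(4T-a).
\]
The smoothed objective is
\[
\psi_\mu(x)=\inf_\tau G(x,\tau).
\]
One variable $\tau_i$ absorbs the violations of all constraints at the vertex $i$, and it is paid for only once.

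With $t_e=(a_e)_+/T_e$, set
\begin{equation}\label{derivs}
u_e=\frac{\partial_a\omega_e}{\mu_e}=\frac1{\mu_e}\Big(\frac{p+2}p\,t_e^{p+1}T_e+\frac{w_e}{4T_e-a_e}\Big),\qquad
\pi_e=-\partial_T\omega_e=t_e^{p+2}T_e+\frac{4w_e}{4T_e-a_e}.
\end{equation}
Then
\[
\nabla_xG=\nabla f(x)-A^Tu,\qquad\frac{\partial G}{\partial\tau_i}=b_i\tau_i(1-\rho_i),\qquad\text{where }\rho_i=\frac1{b_i\tau_i}\sum_{e\ni i}\pi_e .
\]
The Hessian of the first term of $\omega_e$ is
\begin{equation}\label{hess}
\begin{pmatrix}\frac{(p+1)(p+2)}p\,t^p&-(p+2)t^{p+1}\\-(p+2)t^{p+1}&(p+1)t^{p+2}\end{pmatrix},\qquad t=a_+/T .
\end{equation}
It is positive semidefinite because $(p+1)^2\ge p(p+2)$. Thus $G-\frac12\|\tau\|_b^2$ is jointly convex, and
\begin{equation}\label{convex}
G(x',\tau')\ge G(x,\tau)+\ip{\nabla_xG}{x'-x}+\ip{\nabla_\tau G}{\tau'-\tau}+\frac12\|\tau'-\tau\|_b^2 ,
\end{equation}
with the gradients taken at $(x,\tau)$. It follows that $\psi_\mu$ is finite and convex on $\R^V$.

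We call $\tau$ \emph{admissible} for $x$ if $(x,\tau)$ is in the domain of $G$ and $\rho_i\le3p$ for all $i$. In that case
\begin{equation}\label{adm}
\sum_{e\ni i}\frac{\pi_e}{T_e}\le3p\,b_i,\qquad t_e\le2,\qquad4T_e-a_e\ge2T_e .
\end{equation}
The first inequality uses $T_e\ge\tau_i$. The others follow from $t_e^{p+2}\le\pi_e/T_e\le3p\le2^{p+2}$.

The next lemma shows that the infimum over $\tau$ is cheap to compute.

\begin{lemma}\label{inner}
Fix $x$, and let $\eta=1/(17p^2)$ and $\bar\tau=M+\lceil2\|a\|_\infty\rceil$. Start from $\tau_i=\bar\tau$ for all $i$, and repeat
\[
\tau_i\leftarrow(1-\eta+\eta\rho_i)\,\tau_i\qquad(i\in V).
\]
Every iterate is admissible and satisfies $\|\tau\|_b\le3\bar\tau$. After $k$ steps, $\|\nabla_\tau G\|_*^2\le(1-\eta)^k\bar\tau^2/\eta$.
\end{lemma}

\begin{proof}
At the start, $t_e\le1/2$ and $\pi_e\le2^{-p}\bar\tau+2w_e/\bar\tau$. By \eqref{small}, $\rho_i\le2$. So the initial point is admissible and has $\|\nabla_\tau G\|_*\le\bar\tau$.

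Let $\tau$ be admissible, and let $\tau'$ be the next iterate. On the segment from $\tau$ to $\tau'$, each $T_e$ is at least $1-\eta$ times its initial value. By \eqref{adm}, each $4T_e-a_e$ is at least $1-2\eta$ times its initial value. Hence the segment lies in the domain, and $\pi_e$ grows at most by the factor $(1-\eta)^{-(p+1)}\le1+2(p+1)\eta$. Therefore
\[
\rho_i'\le\frac{(1+2(p+1)\eta)\rho_i}{1-\eta+\eta\rho_i}\le3p\,\frac{1+2(p+1)\eta}{1+(3p-1)\eta}\le3p .
\]

At $\tau$ we have $\partial_T^2\omega_e\le(p+1)\pi_e/T_e$. On the segment this derivative grows at most by the factor $\max\{(1-\eta)^{-(p+2)},(1-2\eta)^{-2}\}\le2$. Using $(A\sigma)_e^2\le2\sum_{i\in e}\sigma_i^2$ and \eqref{adm}, we find on the segment
\[
\nabla_\tau^2G\preceq(1+12p(p+1))\operatorname{diag}(b)\preceq\eta^{-1}\operatorname{diag}(b).
\]
The update is a gradient step of size $\eta$ in the norm $\|\cdot\|_b$. Thus
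\begin{equation}\label{descent}
G(x,\tau')\le G(x,\tau)-\frac\eta2\|\nabla_\tau G\|_*^2 .
\end{equation}
By \eqref{convex}, $G-\psi_\mu\le\frac12\|\nabla_\tau G\|_*^2$. So $G-\psi_\mu$ starts at most at $\bar\tau^2/2$ and contracts by the factor $1-\eta$. By \eqref{descent}, $\|\nabla_\tau G\|_*^2\le2(G-\psi_\mu)/\eta$, which gives the rate. Finally, $G$ never increases, so \eqref{convex} at the initial point keeps all iterates within distance $2\bar\tau$ of it.
\end{proof}

We next show that $\psi_\mu$ is smooth in the norm $\|\cdot\|_H$, with a constant that does not involve the degrees of the graph.

\begin{lemma}\label{smooth}
Let $\tau$ be admissible for $x$, with $\|\nabla_\tau G\|_*^2\le\delta$. Put $L_\mu=(2L_f+2^{19}p^2)\Lambda/\nu$. Then for all $z\in\R^V$,
\[
0\le\psi_\mu(x+z)-\Big(G(x,\tau)-\frac\delta2\Big)-\ip{\nabla_xG}z\le\frac{L_\mu}2\|z\|_H^2+\delta .
\]
\end{lemma}

\begin{proof}
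The left inequality follows by minimizing \eqref{convex} over $\tau'$. For the right one, (C2) and \eqref{mu} give $\sigma\ge0$ with
\[
|(Az)_e|\le\mu_e(A\sigma)_e,\qquad\|\sigma\|_b^2\le\frac{2^{11}\Lambda}\nu\|z\|_H^2 .
\]
Move along the segment from $(x,\tau)$ to $(x+z,\tau+2\sigma)$. The pair $(a_e,T_e)$ moves with a velocity $(\dot a_e,\dot T_e)$ such that $\dot T_e=2(A\sigma)_e$ and $|\dot a_e|\le\dot T_e/2$. Hence $4T_e-a_e$ does not decrease, and the segment stays in the domain. The ratio $(a_e)_+/T_e$ never exceeds $\bar t_e=\max\{t_e,1/2\}$. Here and below, $t_e$, $T_e$, $a_e$ and $\pi_e$ denote the values at $(x,\tau)$.

Since $|\dot a_e|\le\bar t_e\dot T_e$, formula \eqref{hess} bounds the second derivative of the first term of $\omega_e$ along the segment by
\[
(4p+8+2/p)\,\bar t_e^{\,p+2}\dot T_e^2\le7p\,(t_e^{p+2}+2^{-p})\dot T_e^2 .
\]
By \eqref{adm}, the second derivative of the logarithmic term is at most
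\[
\frac{w_e(9\dot T_e/2)^2}{(4T_e-a_e)^2}\le\frac3{T_e}\cdot\frac{4w_e}{4T_e-a_e}\,\dot T_e^2 .
\]
Now use $\dot T_e^2\le8\sum_{i\in e}\sigma_i^2$, \eqref{adm} and \eqref{small}. The second derivative of $\sum_e\omega_e$ is at most
\[
56p\sum_i\sigma_i^2\sum_{e\ni i}\Big(\frac{\pi_e}{T_e}+2^{-p}\Big)\le224p^2\|\sigma\|_b^2 .
\]
Also, $\ip{\nabla_\tau G}{2\sigma}\le\delta/2+2\|\sigma\|_b^2$. Taylor's formula gives
\[
G(x+z,\tau+2\sigma)\le G(x,\tau)+\ip{\nabla_xG}z+\frac\delta2+(112p^2+4)\|\sigma\|_b^2+\frac{L_f}2\|z\|_b^2 .
\]
The claim follows from the bound on $\sigma$ and \eqref{conseq}.
\end{proof}

We apply Nesterov's accelerated scheme to
\[
\Phi(x)=\psi_\mu(x)+\frac\alpha2\|x-x^\circ\|_H^2 ,
\]
using the approximate gradient $g(x,\tau)=\nabla_xG(x,\tau)+\alpha H(x-x^\circ)$. Let $H/3\preceq P\preceq3H$ and $\lambda=\alpha/3$. Put $\theta=1/\lceil\sqrt{3(L_\mu+\alpha)/\lambda}\,\rceil$ and $L=\lambda/\theta^2$. Starting from $y_0=z_0=x^\circ$, compute
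\begin{equation}\label{agd}
x_k=\frac{y_k+\theta z_k}{1+\theta},\qquad y_{k+1}=x_k-\frac1LP^{-1}g_k,\qquad z_{k+1}=(1-\theta)z_k+\theta x_k-\frac\theta\lambda P^{-1}g_k .
\end{equation}
Here $g_k=g(x_k,\tau)$, with $\tau$ supplied by Lemma \ref{inner}. One step of \eqref{agd} is called an \emph{iteration}. A \emph{sweep} evaluates an explicit formula on each $e\in\cE$ and sums the results at each vertex.

\begin{lemma}\label{solve}
After $\tO(\sqrt{(1+L_f)/\nu})$ iterations, each with $\tO(1)$ sweeps, we obtain a point $(x,\tau)$ in the domain of $G$ such that
\begin{equation}\label{kkt}
\|\nabla_\tau G(x,\tau)\|_*^2\le\nu/64,\qquad\|g(x,\tau)\|_{H^{-1}}\le\nu/2^{11}.
\end{equation}
\end{lemma}

\begin{proof}
At every point, run the iteration of Lemma \ref{inner} until $\|\nabla_\tau G\|_*^2\le\delta$, where $\delta\le\nu/64$. By Lemma \ref{smooth}, there is a number $\Phi_k$ such that for all $x'$,
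\begin{equation}\label{oracle}
\frac\lambda2\|x'-x_k\|_P^2\le\Phi(x')-\Phi_k-\ip{g_k}{x'-x_k}\le\frac L2\|x'-x_k\|_P^2+\delta .
\end{equation}
Let $x^*$ minimize $\Phi$, and put $\Gamma_k=\Phi(y_k)-\Phi(x^*)+\frac\lambda2\|z_k-x^*\|_P^2$. The right inequality in \eqref{oracle} gives
\[
\Phi(y_{k+1})\le\Phi_k-\frac1{2L}\|g_k\|_{P^{-1}}^2+\delta .
\]
Since $\theta(z_k-x_k)=x_k-y_k$, expanding the square gives
\begin{align*}
\frac\lambda2\|z_{k+1}-x^*\|_P^2\le{}&(1-\theta)\Big[\frac\lambda2\|z_k-x^*\|_P^2+\ip{g_k}{y_k-x_k}\Big]\\
&+\theta\Big[\frac\lambda2\|x_k-x^*\|_P^2+\ip{g_k}{x^*-x_k}\Big]+\frac1{2L}\|g_k\|_{P^{-1}}^2 .
\end{align*}
Add these two inequalities, and use the left inequality in \eqref{oracle} at $y_k$ and at $x^*$. The result is
\begin{equation}\label{lyap}
\Gamma_{k+1}\le(1-\theta)\Gamma_k+\delta,\qquad\text{so}\qquad\Gamma_k\le(1-\theta)^k\Gamma_0+\delta/\theta .
\end{equation}

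At $x_0=x^\circ$, Lemma \ref{inner} and \eqref{derivs} show that $\|g_0\|_{P^{-1}}\le M^{O(1)}$. By \eqref{oracle} and strong convexity, $\Gamma_0\le2\delta+\|g_0\|_{P^{-1}}^2/\lambda\le M^{O(1)}$. Hence \eqref{lyap} bounds all $x_k,y_k,z_k$ by $M^{O(1)}$, and every starting value $\bar\tau$ is $M^{O(1)}$.

Finally, take $x=y_k$ and compute its vector $\tau$. Inequality \eqref{oracle} holds with this point in place of $x_k$, and it gives $\|g(x,\tau)\|_{P^{-1}}^2\le2L(\Gamma_k+\delta)$. So \eqref{kkt} holds for some $\delta=M^{-O(1)}$ and $k=O(\theta^{-1}\log M)$. Each use of Lemma \ref{inner} then takes $O(p^2\log M)$ sweeps.
\end{proof}

The point $x$ in \eqref{kkt} may be infeasible, and its multipliers solve a perturbed dual problem. Both defects are repaired by mixing in the old pair. Let $u$ be given by \eqref{derivs}, let $\Delta=A(x-x^\circ)$, and set
\begin{equation}\label{repair}
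\begin{aligned}
\bar x&=\min\big\{2,\ (1-\beta)(x+\tau^2/2)+\beta x^\circ+\beta\nu\mathbf 1\big\},\\
\bar u&=(1-\beta)u+w+u^\circ\big(\beta-(1-\beta)\alpha\Delta\big)_+ .
\end{aligned}
\end{equation}

\begin{proposition}\label{step}
If $(x,\tau)$ satisfies \eqref{kkt}, then $\bar x\in X$, $\bar u\ge0$, and
\[
\gap(\bar x,\bar u)\le\nu/2,\qquad s_e(\bar x)\ge\beta\nu,\qquad\bar u_e\,s_e(\bar x)\ge w_e/2\qquad(e\in\cE).
\]
\end{proposition}

\begin{proof}
Put $\hat s_e=s_e(x)+4\mu_eT_e=\mu_e(4T_e-a_e)>0$. By \eqref{mu},
\[
\frac12\sum_{i\in e}\tau_i^2+\beta s_e^\circ\ge\frac{T_e^2}4+16\mu_e^2\ge4\mu_eT_e .
\]
So before the truncation at $2$, the slack of $e$ is at least $(1-\beta)\hat s_e+\beta\nu$. For loops this shows that all coordinates are positive. If a coordinate in $e$ is truncated, the new slack is at least $2-c_e\ge1$. Hence $\bar x\in X$ and
\[
s_e(\bar x)\ge\min\{1,\ (1-\beta)\hat s_e+\beta\nu\}\ge\beta\nu .
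\]
By \eqref{derivs}, $\bar u_e\ge w_e+(1-\beta)w_e/\hat s_e$. Therefore $\bar u_es_e(\bar x)\ge(1-\beta)^2w_e\ge w_e/2$.

It remains to bound the gap. Assumption \ref{ass} a) and convexity give
\begin{equation}\label{primal}
f(\bar x)\le(1-\beta)\Big(f(x)+\frac12\|\tau\|_b^2\Big)+\beta f(x^\circ)+\beta\nu .
\end{equation}
The first term of $\omega_e$ is nonnegative and homogeneous of degree two. Euler's identity thus gives $a_e\partial_a\omega_e+T_e\partial_T\omega_e\ge-w_e$, that is, $u_es_e(x)\le w_e-\pi_eT_e$. Summing over $e$ and using \eqref{kkt},
\begin{equation}\label{euler}
\ip u{s(x)}\le\beta\nu-\|\tau\|_b^2+\ip{\nabla_\tau G}\tau\le\beta\nu-\frac12\|\tau\|_b^2+\frac\nu{128}.
\end{equation}

Let $u'=u-\alpha u^\circ\Delta$, $D=\|x-x^\circ\|_H$ and $\zeta=\nu/2^{11}$. Then $\nabla_xK(x,u')=g(x,\tau)$. For $z\in X$ we have $\|z-x^\circ\|_H\le4\sqrt{32}<23$ by \eqref{conseq}. Convexity of $K(\cdot,u')$ and $s(x)=\Delta+s^\circ$ now give
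\[
\phi(u')\ge f(x)-\ip u{s(x)}+\alpha D^2+\alpha\sum_eu_e^\circ\Delta_es_e^\circ-\zeta(23+D).
\]
By \eqref{conseq}, $\sum_eu_e^\circ\Delta_es_e^\circ\ge-D^2/4-\sum_eu_e^\circ(s_e^\circ)^2\ge-D^2/4-4\nu$. Moreover, $\zeta D\le\alpha D^2/4+\zeta^2/\alpha$ and $\nu/128+23\zeta+\zeta^2/\alpha\le\beta\nu$. Together with \eqref{euler}, this yields
\begin{equation}\label{dual1}
\phi(u')\ge f(x)+\frac12\|\tau\|_b^2+\frac\alpha2D^2-4\beta\nu .
\end{equation}

Finally, write
\[
\bar u=(1-\beta)u'+\beta u^\circ+w+u^\circ\big((1-\beta)\alpha\Delta-\beta\big)_+ .
\]
Since $(y-\beta)_+\le y^2/(4\beta)$ for all real $y$, and $\alpha=\beta/2$, the last vector has $\ell_1$ norm at most $(1-\beta)\alpha D^2/8$. By concavity, \eqref{basic} and \eqref{dual1},
\[
\phi(\bar u)\ge(1-\beta)\Big(f(x)+\frac12\|\tau\|_b^2\Big)+\beta\phi(u^\circ)-8\beta\nu .
\]
Subtracting this from \eqref{primal} gives $\gap(\bar x,\bar u)\le10\beta\nu\le\nu/2$.
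\end{proof}

Proposition \ref{step} restores (C1) for any choice of $w$. To restore (C2), we apply it to several weight vectors and average the results. This gives the complete method.

\medskip
\noindent\textbf{Algorithm 1 (ANS).} Set $\nu=2$ and $x^\circ=2\cdot\mathbf 1$. Set $u^\circ_{\{i\}}=b_i$ on the loops and $u^\circ_e=0$ on the edges.

\smallskip
\noindent While $\nu>\epsilon$ do
\begin{enumerate}
\item Construct a preconditioner $P$ for $H_{u^\circ}$, and set $S_1=\cE$.
\item For $r=1,2,\dots$, as long as $S_r\ne\emptyset$, do
\begin{enumerate}
\item Set $w_e=\beta\nu/|S_r|$ on $S_r$ and $w_e=0$ elsewhere. Find $(x,\tau)$ by Lemma \ref{solve}, and let $(x^r,u^r)$ be the pair \eqref{repair}.
\item For each power of two $\ell\in[\beta\nu,4]$, find a $\kappa$-partition for
\[
S_{r,\ell}=\{e\in S_r\cap E:\ \ell\le s_e(x^r)<2\ell\}.
\]
Call a vertex $i$ \emph{heavy} for $(r,\ell)$ if $\deg_i\ge b_i|S_r|/(8J)$ in this partition.
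\item Obtain $S_{r+1}$ from $S_r$ as follows. Remove each edge of $S_{r,\ell}$ whose ends are both heavy and lie in the same cluster. Remove each loop $\{i\}$ with $b_i\le8/|S_r|$.
\end{enumerate}
\item Replace $(x^\circ,u^\circ)$ by the average of the pairs $(x^r,u^r)$, and replace $\nu$ by $\nu/2$.
\end{enumerate}
\textbf{Output:} $(\widehat x,\widehat u)=(x^\circ,u^\circ)$.

\begin{corollary}\label{stage}
If a stage starts from a $\nu$-central pair, then Step 2 has $R\le\bar R$ rounds, and Step 3 produces a $(\nu/2)$-central pair.
\end{corollary}

\begin{proof}
There are at most $J$ values of $\ell$. In round $r$, at most $|S_r|/2$ edges join different clusters. At most $\sum_\ell\sum_ib_i|S_r|/(8J)\le|S_r|/8$ edges lie inside a cluster and have an end that is not heavy. At most $|S_r|/8$ vertices have $b_i>8/|S_r|$. Hence $|S_{r+1}|\le\frac34|S_r|$, and $R\le\bar R$.

Let $(x^+,u^+)$ be the average. It satisfies (C1) by Proposition \ref{step} and the convexity of the gap. If $e\in S_r$ and $\ell\le s_e(x^r)<2\ell$, then Proposition \ref{step} also gives
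\begin{equation}\label{level}
s_e(x^+)\ge\frac\ell R,\qquad\frac1{\ell\,|S_r|}\le\frac{4u_e^r}{\beta\nu}.
\end{equation}

To prove (C2), fix $z$. For each $(r,\ell)$, let $t_C$ be minimizers in \eqref{poincare} for the vector $\tilde z$. Define $\sigma_i^{r,\ell}=\sqrt{R/\ell}\,|\tilde z_i-t_C|$ if $i\in C$ is heavy, and $\sigma_i^{r,\ell}=0$ otherwise. An edge $e=\{i,j\}$ removed from $S_{r,\ell}$ satisfies
\[
|(Az)_e|=|\tilde z_i-\tilde z_j|\le\sqrt{s_e(x^+)}\,(\sigma_i^{r,\ell}+\sigma_j^{r,\ell}).
\]
By heaviness, \eqref{poincare} and \eqref{level},
\[
\|\sigma^{r,\ell}\|_b^2\le\frac{8RJ\kappa}{\ell\,|S_r|}\sum_{e\in S_{r,\ell}}(Az)_e^2\le\frac{32RJ\kappa}{\beta\nu}\sum_{e\in S_{r,\ell}}u_e^r(Az)_e^2 .
\]
For a loop $e=\{i\}$ removed in round $r$, let $\sigma^e$ have the single entry $|z_i|/\sqrt{s_e(x^+)}$ at $i$. Then \eqref{level} and $b_i\le8/|S_r|$ give $\|\sigma^e\|_b^2\le32Ru_e^rz_i^2/(\beta\nu)$.

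Let $\sigma$ be the componentwise maximum of all these vectors. Every element of $\cE$ is removed in some round, so the first condition in (C2) holds. For the second,
\[
\|\sigma\|_b^2\le\frac{32RJ\kappa}{\beta\nu}\sum_{r=1}^R\|z\|_{H_{u^r}}^2=\frac{32R^2J\kappa}{\beta\nu}\|z\|_{H_{u^+}}^2\le\frac\Lambda{\nu/2}\|z\|_{H_{u^+}}^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Under Assumption \ref{ass}, Algorithm 1 returns a feasible point $\widehat x\in X$ of \eqref{prob} and a vector $\widehat u\ge0$ such that
\[
0\le f(\widehat x)-f^*\le f(\widehat x)-\phi(\widehat u)\le\epsilon .
\]
The total number of iterations is
\[
\tO\bigg(\sqrt{\frac{1+L_f}\epsilon}\bigg).
\]
Each iteration uses one gradient of $f$, one application of $P^{-1}$, and $\tO(1)$ sweeps. The whole run constructs $\tO(1)$ preconditioners and partitions.
\end{theorem}

\begin{proof}
For the initial pair, $K(x,u^\circ)=f(x)-\ip bx$ is nonincreasing in $x$. Thus $\phi(u^\circ)=f(x^\circ)-2$. All slacks are at least $2$, so (C1) holds. Since $H_{u^\circ}=\operatorname{diag}(b)$, condition (C2) holds with $\sigma=|z|$. So the initial pair is $2$-central.

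By Corollary \ref{stage}, the pair is $\nu$-central throughout, and the output has gap at most $\epsilon$. By Lemma \ref{solve}, a stage takes $\tO(\sqrt{(1+L_f)/\nu})$ iterations. Summing over $\nu=2,1,1/2,\dots$ proves the bound.
\end{proof}

\begin{remark}
Apart from logarithms, Theorem \ref{main} has the dependence on $\epsilon$ that accelerated methods achieve for smooth problems. The constant $\Lambda$ does not deteriorate over the stages, because (C2) is proved afresh in each stage from the products $u_e^rs_e(x^r)$ alone.
\end{remark}

\section{Application in optimal transport and matching}

Let $f(x)=\ip bx$ for a probability vector $b$. Then $L_f=0$ and
\[
\phi(u)=\ip cu-2\|(A^Tu-b)_+\|_1 .
\]
Multiply each $\widehat u_e>0$ by $\min\{1,\min_{i\in e}b_i/(A^T\widehat u)_i\}$. This removes total mass at most $\|(A^T\widehat u-b)_+\|_1$. The resulting vector $v\ge0$ therefore satisfies
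\begin{equation}\label{lp}
A^Tv\le b,\qquad\ip b{\widehat x}-\ip cv\le\epsilon .
\end{equation}
By weak duality, $v$ is within $\epsilon$ of the maximum of $\ip cv$ subject to $v\ge0$ and $A^Tv\le b$.

\subsection{Optimal transport}

In this subsection, work and depth count exact arithmetic operations and comparisons.

\begin{theorem}\label{parallel}
The following are achieved with high probability by randomized algorithms.

(a) Under Assumption \ref{ass}, the output of Theorem \ref{main} is computed with $\tO((m+n)\sqrt{(1+L_f)/\epsilon})$ work and $\tO(\sqrt{(1+L_f)/\epsilon})$ depth, apart from the evaluations of $\nabla f$.

(b) Given probability vectors $q,q'\in\R^n$ and costs $C\in[0,1]^{n\times n}$, a coupling of $q$ and $q'$ whose cost is within $\epsilon$ of the minimum is computed with $\tO(n^2/\sqrt\epsilon)$ work and $\tO(1/\sqrt\epsilon)$ depth.
\end{theorem}

\begin{proof}
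A sweep takes $\tO(m+n)$ work and $\tO(1)$ depth. So (a) follows from Theorem \ref{main} and Lemmas \ref{precond} (a) and \ref{partition} (a).

For (b), use the complete bipartite graph with $b=(q,q')/2$, $c_{ij}=1-C_{ij}$ and accuracy $\epsilon/2$. Let $v$ be as in \eqref{lp}. The matrix $(2v_{ij})$ has row sums at most $q$ and column sums at most $q'$. Its $c$-value is at least that of any coupling, minus $\epsilon$. The two vectors of deficits have the same sum. If this sum is positive, add their outer product divided by it, as in \cite{Altschuler}. The result is a coupling, and its $c$-value has not decreased. The cost of a coupling is one minus its $c$-value.
\end{proof}

We return to the stochastic problem \eqref{stoch}.

\begin{corollary}\label{batch}
Let $f$ in \eqref{stoch} satisfy Assumption \ref{ass}, and let $\gamma\in(0,1)$. One batch of
\[
N=O\big(\epsilon^{-2}(d\log(2/\epsilon)+\log(1/\gamma))\big)
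\]
independent samples suffices to find $\widehat x$ such that $\psi(\widehat x)-\psi^*\le\epsilon$ with probability at least $1-\gamma$. The number of iterations is $\tO(\sqrt{(1+L_f)/\epsilon})$, with $m=Nd$ and $n=N+d$ in the logarithmic factors.
\end{corollary}

\begin{proof}
Let $h_N$ be the sample average corresponding to $h$. Each of its terms takes values in $[0,1]$ on the box and is $1$-Lipschitz in the maximum norm. Apply Hoeffding's inequality on a grid of mesh $\epsilon/16$. With probability at least $1-\gamma$, we get $|h_N-h|\le\epsilon/4$ on the whole box.

Now minimize $\frac12\big(f(x)+\frac1N\sum_kx_k'\big)$ subject to $x,x'\ge0$ and $x_j+x_k'\ge c_j(\xi_k)$. This is an instance of \eqref{prob}. It satisfies Assumption \ref{ass} with the weights $b_j/2$ and $1/(2N)$ and the same $L_f$. Theorem \ref{main} with accuracy $\epsilon/4$ gives a point of the box that minimizes $f+h_N$ to within $\epsilon/2$. Its error for $\psi$ is at most $\epsilon$.
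\end{proof}

\subsection{Matching in data streams}

Here the edges of a bipartite graph, with their weights, are read one at a time in an arbitrary order. We count the passes over this list and the bits of memory. Computation time is not restricted.

\begin{theorem}\label{stream}
There are deterministic algorithms with $\tO(n)$ bits of memory for the following tasks on bipartite graphs.

(a) For rational weights $c_{ij}\in[0,1]$ of $\tO(1)$ bits, $\tO(1/\sqrt\epsilon)$ passes give a matching and a feasible point $x$ of \eqref{prob} such that $\sum_ix_i$ exceeds the weight of the matching by at most $\epsilon n$.

(b) $\tO(1/\sqrt\epsilon)$ passes give a matching with at least $1-\epsilon$ times the maximum cardinality.

(c) For nonnegative integer weights bounded by $n^{O(1)}$, $\tO(\sqrt n)$ passes give a matching of exactly maximum weight.
\end{theorem}

\begin{proof}
(a) Run Algorithm 1 with $b_i=1/n$, $f(x)=\ip bx$ and accuracy $\epsilon/2$.

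\emph{Storage.} For every stage and round, keep $x^\circ$, $x$, $\tau$, $x^r$, the number $|S_r|$, the partitions and the heavy vertices. These are $\tO(n)$ numbers in all. When an edge $e$ arrives, they determine $\mu_e$, its membership in each $S_r$, and all its multipliers, through \eqref{derivs} and \eqref{repair}. So a sweep takes one pass.

By Lemmas \ref{precond} (b) and \ref{partition} (b), each preconditioner and each partition takes $O(1)$ passes. Sparsifier weights can be rounded to $\tO(1)$ bits. Solving a rational linear system and testing positive semidefiniteness need only polylogarithmic work space, since both reduce to characteristic polynomials \cite{Berkowitz}. Hence $P^{-1}$ can be applied, and the sparsifiers and cuts can be found by exhaustive search, within $\tO(n)$ bits.

\emph{Precision.} Since $\mu_e$ is a power of two and $p$ is an integer, the quantities attached to one edge are rational, and we evaluate them exactly. A stage updates $u_e^\circ$ by an affine map whose coefficients have $\tO(1)$ bits, so the lengths only add up over the stages. The same is true of $x^\circ$.

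Sums over edges and the iterates $\tau,x_k,y_k,z_k$ are computed with absolute error at most $2^{-B}$, and $\tau$ is rounded upward. Increasing $\tau$ preserves admissibility and the Hessian bound in Lemma \ref{inner}. It adds at most $4^{-B}/(2\eta)$ to the right side of \eqref{descent}. The recursion \eqref{lyap} comes from \eqref{oracle}, which holds at the rounded points, and from relations between quadratic expressions in vectors of size $M^{O(1)}$. So rounding adds at most $2^{-B}M^{O(1)}$ to its right side. Both recursions are contractions. Hence $B=O(\log M)$ suffices for \eqref{kkt} to hold at the stored point $(x,\tau)$, and this is all that Proposition \ref{step} requires.

\emph{Output.} In a last pass, generate the fractional matching $nv$ from \eqref{lp}, rounded down to multiples of $2^{-B}$. The rounding loses at most $\epsilon n/2$. As in \cite{AJJST}, keep the stored support acyclic. Whenever a cycle appears, shift mass alternately along it, in a direction that does not decrease the weight, until an edge vanishes. The bipartite matching polytope is integral, so the final forest contains a matching of at least the same weight.

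\smallskip
(b) We first reduce the number of vertices, following \cite{AJJST}. Let $k^*$ be the maximum cardinality. Let $Q$ be the vertex set of a maximal matching. Then $|Q|\le2k^*$, and $Q$ meets every edge. Keep $Q$, and repeat the following $k=\lceil\log_2(2/\epsilon)\rceil$ times. In one pass, find a maximal matching between $Q$ and the vertices not yet kept, and keep its vertices. At most $2(k+1)k^*$ vertices are kept.

For the analysis, maintain a maximum matching. Call a vertex of $Q$ waiting if it has a partner that is not yet kept. Suppose that in some pass the partners of $a$ waiting vertices become kept. By maximality, every other waiting vertex is matched in this pass. At most $a$ of them are matched to one of those $a$ partners, and the rest can switch to their new mates. So the number of waiting vertices is at least halved.

In the end, the kept vertices span a matching of size at least $(1-\epsilon/2)k^*$. Apply (a) to them with unit weights and accuracy $\epsilon/(4(k+1))$.

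\smallskip
(c) Take two copies of the graph, with the sides exchanged in the second one. Join the two copies of each vertex by an edge of weight zero. A maximum weight perfect matching of this graph restricts to a maximum weight matching of each copy. The new graph has $n$ vertices on each side. Denote its edge weights by $W_{ij}$, and the maximum weight of a perfect matching by $W^*$.

We use cost scaling. Maintain a vector $y$ and a power of two $\Theta$ such that
\[
r_{ij}:=y_i+y_j-W_{ij}\ge0\ \text{ on all edges},\qquad r^*:=\sum_iy_i-W^*\le\Theta .
\]
Initially every $y_i$ is the largest weight, and $\Theta=n^{O(1)}$. Note that $r^*$ is the minimum $r$-cost of a perfect matching.

Set $c_{ij}=(1-r_{ij}/(2\Theta))_+$. A matching of $c$-weight greater than $n-1$ is perfect and uses only edges with $c_{ij}>0$. So the maximum $c$-weight is $n-r^*/(2\Theta)\ge n-1/2$. Apply (a) with accuracy $1/(8n)$. In $\tO(\sqrt n)$ passes it returns a matching and a point $x$ whose values differ by at most $1/4$. This matching is perfect, and its $r$-cost is at most $r^*+\Theta/2$.

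Put $y_i'=y_i+\Theta(2x_i-1)$. Then
\[
y_i'+y_j'-W_{ij}=r_{ij}+2\Theta(x_i+x_j-1)\ge0,\qquad
\sum_iy_i'-W^*=r^*+2\Theta\Big(\sum_ix_i-n\Big)\le\frac\Theta2 .
\]
So $\Theta$ can be halved, and the entries of $y$ gain $\tO(1)$ bits. After $O(\log n)$ repetitions we reach $\Theta=1$. The matching found with this value is within $1/2$ of the optimal weight, and hence is optimal.
\end{proof}

\section{Concluding remarks}

We have given a smoothing method for the bipartite problem \eqref{prob} whose iteration count, under Assumption \ref{ass}, is $\sqrt{(1+L_f)/\epsilon}$ up to logarithmic factors. It reduces the dependence on the accuracy from $1/\epsilon$ to $1/\sqrt\epsilon$ for parallel optimal transport and for streaming bipartite matching. It also gives exact bipartite matching with polynomially bounded weights in $\tO(\sqrt n)$ passes.

The proof of (C2) uses the graph structure, so the result does not cover a max term with an arbitrary linear operator, such as the support vector machine model of \cite{Wang}. We prove no lower bound. The constants and logarithmic factors are large, and we make no claim about practical performance.

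\begin{thebibliography}{99}\small
\bibitem{AhnGuha} K. J. Ahn, S. Guha. Access to data and number of iterations: dual primal algorithms for maximum matching under resource constraints. ACM Trans. Parallel Comput. 4 (2018).
\bibitem{Altschuler} J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS (2017).
\bibitem{Assadi} S. Assadi. A simple $(1-\epsilon)$-approximation semi-streaming algorithm for maximum (weight) matching. SOSA (2024).
\bibitem{AJJST} S. Assadi, A. Jambulapati, Y. Jin, A. Sidford, K. Tian. Semi-streaming bipartite matching in fewer passes and optimal space. SODA (2022).
\bibitem{AK} B. Awerbuch, R. Khandekar. Stateless distributed gradient descent for positive linear programs. STOC (2008).
\bibitem{BSS} J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput. 41 (2012).
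\bibitem{Berkowitz} S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. Inform. Process. Lett. 18 (1984).
\bibitem{Blanchet} J. Blanchet, A. Jambulapati, C. Kent, A. Sidford. Towards optimal running times for optimal transport. Oper. Res. Lett. 52 (2024).
\bibitem{BGJV} J. van den Brand, H. Gholizadeh, Y. Jiang, T. de Vos. Parallel minimum cost flow in near-linear work and square root depth for dense instances. SPAA (2025).
\bibitem{Carmon} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS (2020).
\bibitem{CMPS} D. Chen, S. Meierhans, M. Probst Gutenberg, T. Saranurak. Parallel and distributed expander decomposition: simple, fast, and near-optimal. SODA (2025).
\bibitem{CKL} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS (2022).
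\bibitem{Chung} F. R. K. Chung. Spectral Graph Theory. American Mathematical Society (1997).
\bibitem{Cuturi} M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. NeurIPS (2013).
\bibitem{DGN} O. Devolder, F. Glineur, Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Math. Program. 146 (2014).
\bibitem{DK} J. Diakonikolas, G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805 (2026).
\bibitem{Dvurechensky} P. Dvurechensky, A. Gasnikov, A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. ICML (2018).
\bibitem{Genevay} A. Genevay, M. Cuturi, G. Peyr\'e, F. Bach. Stochastic optimization for large-scale optimal transport. NeurIPS (2016).
\bibitem{JST} A. Jambulapati, A. Sidford, K. Tian. A direct $\tO(1/\epsilon)$ iteration parallel algorithm for optimal transport. NeurIPS (2019).
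\bibitem{JN} A. Juditsky, A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813 (2008).
\bibitem{KOS} I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347 (2026).
\bibitem{LS} Y. T. Lee, A. Sidford. Path finding methods for linear programming. FOCS (2014).
\bibitem{LSZ} S. C. Liu, Z. Song, H. Zhang, L. Zhang, T. Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. ICALP (2023).
\bibitem{Madry} A. M\k{a}dry. Navigating central path with electrical flows: from flows to matchings, and back. FOCS (2013).
\bibitem{McGregor} A. McGregor. Graph stream algorithms: a survey. SIGMOD Record 43 (2014).
\bibitem{MVV} K. Mulmuley, U. V. Vazirani, V. V. Vazirani. Matching is as easy as matrix inversion. Combinatorica 7 (1987).
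\bibitem{Nesterov} Yu. Nesterov. Smooth minimization of non-smooth functions. Math. Program. 103 (2005).
\bibitem{PS} R. Peng, D. A. Spielman. An efficient parallel solver for SDD linear systems. STOC (2014).
\bibitem{SZ} S. Sachdeva, Y. Zhao. A simple and efficient parallel Laplacian solver. SPAA (2023).
\bibitem{Sherman} J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC (2017).
\bibitem{ST} D. A. Spielman, S.-H. Teng. Spectral sparsification of graphs. SIAM J. Comput. 40 (2011).
\bibitem{Wang} R. Wang, C. Zhang, L. Wang, Y. Shao. Mini-batch stochastic Nesterov's smoothing method for constrained convex stochastic composite optimization. arXiv:2109.05167 (2021).
\end{thebibliography}

\end{document}
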